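# Exact generation of random subsets from local keys, and the zeros of the partition function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a non-constant random subset $S$ of $\{1,\dots,n\}$ have law $a_S\prod_{i\in S}w_i/Z(w)$, with known coefficients $a_S$ and arbitrary positive weights $w_i$. We ask when $S$ can be generated exactly by a randomized rule that sees only independent local keys, as in the Gumbel-max method, and never the weights. For exponential keys of rate $w_i$, we prove that finitely many keys per element suffice if and only if $Z$ has no zeros in the product of the open right half-planes. Four keys are then enough, whatever $n$ is, and two are not always enough. For a single key $\log w_i+cG_i$ with Gumbel noise, we prove that the supremum of the admissible scales $c$ equals the aperture of the largest zero-free sector of $Z$, up to an absolute constant. The rule behind this second result uses a polynomial expected number of evaluations of $Z$ and of one-dimensional inversions, in exact arithmetic.

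## 1. Introduction

This paper determines which random subsets can be generated exactly from independent exponential or Gumbel keys. The answer joins two subjects: the generation of discrete random variables and the location of the zeros of polynomials.

Aletti [1] studies generators in which each point of the support computes a random key from its own weight $w$, and the largest key wins. He calls a family of key distributions *max-compatible* if the winner is always drawn proportionally to its weight. He proves that these are the families $F^w$, with $F$ a continuous distribution function. The additive case, in which the key is a log-weight plus Gumbel noise, goes back to Yellott [22]. The last step of such a generator never looks at the weights.

In many applications the outcome is a subset, such as a sample of fixed size, a tree or a route, and its weight is a product over its elements. There are then exponentially many outcomes, and one would like to attach the keys to the $n$ elements only. We recall three approaches.

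The *largest keys method* returns the $r$ elements with the largest keys [8]. It produces successive sampling, which is not proportional to the product of the weights.

The *perturb-and-maximize method* adds Gumbel noise to each log-weight and returns the best feasible subset [14, 10]. In general it only approximates the target law.

A *Bernoulli factory* accesses the weights through coin tosses. Exact factories are known for choosing one element [7], and for choosing a vertex of a polytope with prescribed mean [12, 13].

We allow any final rule that does not know the weights, and we characterize the models for which an exact one exists. Write $Z$ for the partition function.

- Finitely many max-compatible keys per element suffice if and only if $Z$ has the *half-plane property*. In that case **four** keys suffice (Theorem 3.1). For subsets of fixed size, this characterizes the strongly Rayleigh measures of [3].
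- For every model, the Gumbel noise that can be added to the log-weights without losing exactness is determined, within a factor $300$, by the largest zero-free sector of $Z$ (Theorem 3.3). The proof is an algorithm.

The constants do not depend on $n$. Four keys estimate a weight with a relative error of about one half, and this error is present in all $n$ coordinates. The output is nevertheless exact.

The results have limits. The final rule is not claimed to be associative, and we do not bound the running time of the four-key rule. The impossibility statements concern exponential and Gumbel keys only.

The analytic problem behind these results is the positivity of an inverse Laplace transform. Scott and Sokal [20] observed that a polynomial with a completely monotone negative power has the half-plane property, and our necessity proofs use their argument. Recently Wei [21] proved a converse: for homogeneous $Z$ with the half-plane property, $Z^{-\beta}$ is completely monotone when $\beta\ge4096n^2$. Simulation requires $\beta=1$, where this already fails for $\sum_{i<j}w_iw_j$ with $n\ge5$ [20, Corollary 1.10]. We show that division by the fixed monomial $\prod_iw_i^3$ always restores complete monotonicity for our multi-affine $Z$.

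In both sufficiency proofs we invert the transform one variable at a time. Each inversion is an integral against a complex kernel, but on holomorphic functions it acts as an average. Averaging preserves convex constraints, so nothing is lost as the number of variables grows.

Section 2 presents two examples. Section 3 states the results and the algorithm, and Section 4 lists some open questions. The proofs are in the appendix, after the general results on which they rest.

## 2. Motivating examples

**Example 1 (Several labels per user).** A table has the columns `ID`, `QUAL` and `Weight`. Several rows may refer to the same user and quality, and their weights add up to a total $w_i$. For each user we want $r$ distinct qualities, chosen with probability proportional to $\prod_{i\in S}w_i$. This is Hájek's rejective sampling [9].

Keeping the $r$ largest keys gives a different law. For $w=(1,1,2)$ and $r=2$, it returns $\{1,2\}$ with probability $1/6$ instead of $1/5$.

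Let each row compute instead four independent keys $U^{1/\mathtt{Weight}}$, with $U$ uniform on $(0,1)$, and run the associative query

```sql
SELECT ID, QUAL, MAX(K1), MAX(K2), MAX(K3), MAX(K4)
FROM MyTable GROUP BY ID, QUAL;
```

The result contains four independent max-compatible keys of weight $w_i$ for each quality. By Theorem 3.1, it is enough to draw an exact rejective sample, for any $r$ chosen afterwards.

**Example 2 (Logit route choice).** Two places are joined by two disjoint routes of $\ell$ links each. Link $i$ has utility $\log w_i$, and a route is chosen with probability proportional to the exponential of its total utility. Here
$$Z=w_1\cdots w_\ell+w_{\ell+1}\cdots w_{2\ell}.$$
For $\ell=1$ the largest key solves the problem. For $\ell\ge2$ the polynomial vanishes at a point whose coordinates are $e^{\pm \mathrm i\pi/(2\ell)}$. By Theorem 3.1, no fixed number of keys of weight $w_i$ is then enough. By Theorem 3.3, exactness is recovered with Gumbel noise of scale of order $1/\ell$ on each link, and this order is optimal.

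### 2.1. Weights that vary with time

A site that communicates its exact weight must report every change. A noisy key can often be kept.

Let the key be $X=\log w+cG$, and let $\log w$ change by $\Delta$, so that the density of the key changes from $f$ to $\tilde f$. Keep $X$ with probability $\min(1,\tilde f(X)/f(X))$. Otherwise, redraw it from the density proportional to $(\tilde f-f)_+$. The resulting key has density $\tilde f$, and it is redrawn with probability
$$\tfrac12\int|\tilde f-f|\le\tfrac12|\Delta|\int|f'|=\frac{|\Delta|}{ec}.$$

Suppose that the model tolerates noise $c$, in the sense defined below, and that the changes do not depend on the keys or on earlier outputs. Then an exact sample is available at each time. Under the half-plane property we may take $c=1/4$, so a key is rewritten with probability at most $1.5|\Delta|$, whatever the size of the model.

## 3. Theoretical and applied results

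A *model* is a family $(a_S)_{S\subseteq\{1,\dots,n\}}$ of nonnegative numbers, at least two of which are positive. We write
$$w^S=\prod_{i\in S}w_i,\qquad Z(w)=\sum_Sa_Sw^S,\qquad p_S(w)=\frac{a_Sw^S}{Z(w)}.$$
Let $H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. The polynomial $Z$ has the *half-plane property* if it has no zero in $H^n$. A smooth function $f$ on $(0,\infty)^n$ is *completely monotone* if $(-1)^{|m|}\partial^mf\ge0$ for every multi-index $m$.

**Definition 1.** A *rule* is a Markov kernel from keys to subsets. It may depend on the model, but not on $w$. It is *exact* if it returns each $S$ with probability $p_S(w)$, for every $w\in(0,\infty)^n$.

- The model is *$k$-compatible* if there is an exact rule for independent keys $Y_{i1},\dots,Y_{ik}$, $i\le n$, where $Y_{il}$ is exponential with rate $w_i$.
- The model *tolerates noise $c>0$* if there is an exact rule for the keys $X_i=\log w_i+cG_i$, where the $G_i$ are independent standard Gumbel variables.

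**Remark 1.** If $X$ has distribution function $F^w$, with $F$ continuous, then $-\log F(X)$ is exponential with rate $w$ and determines $X$ almost surely. Hence every max-compatible family gives the same notion of $k$-compatibility.

**Theorem 3.1 (Characterization of compatible models).** *For every model, the following are equivalent:*

*(a) the model is $k$-compatible for some finite $k$;*

*(b) the model is $4$-compatible;*

*(c) $Z$ has the half-plane property;*

*(d) $1/\big(Z(w)\prod_iw_i^3\big)$ is completely monotone.*

*If they hold, the model also tolerates noise $1/4$.*

The constant four is within one of the best possible.

**Proposition 3.2.** *There is a model with the half-plane property that is not $2$-compatible.*

To treat all models, define the *zero-free aperture*
$$\alpha(Z)=\sup\big\{s\ge0:\ Z(e^{\theta_1},\dots,e^{\theta_n})\ne0\text{ whenever }\max_i|\operatorname{Im}\theta_i|<s\pi/2\big\}.$$
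This is the parameter of sector stability in [2]. The half-plane property means that $\alpha(Z)\ge1$. We always have $\alpha(Z)\le2$: for some $i$, setting the other variables to $1$ gives $Z=A+Bw_i$ with $A,B>0$, which has a negative zero.

**Theorem 3.3 (Additive noise).** *Consider any model.*

*(i) If it tolerates noise $c$, then $c\le\alpha(Z)$.*

*(ii) If $0<c\le\alpha(Z)/300$, then it tolerates noise $c$, and the rule of Section 3.1 is exact. For every value of the keys, this rule uses in expectation $O(n^3\log(2n))$ evaluations of $Z$ at complex points and $O(n^2\log(2n))$ inversions of explicit one-dimensional distribution functions.*

The implied constants are absolute. Arithmetic and one-dimensional inversions are treated as exact operations, in the spirit of [5]. We do not analyse bit complexity.

### 3.1. Generation of the random subset

Put $k=50$ and $\sigma=kc$. We use the variables $u_i$ defined by $w_i=u_i^\sigma$, with principal powers for $u_i\in H$.

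**Preparation.** Draw independent unit-rate gamma variables $\gamma_{ij}$ of shape $1+j/k$, and set
$$T_i=k\,e^{-X_i/\sigma}\prod_{j=1}^{k-1}\gamma_{ij}^{1/k},\qquad b_i=k/T_i. \tag{1}$$
Let $K(y)=e^{\mathrm iky}(1+\mathrm iy)^{-k}$ and $I=\int_{\mathbb R}K(y)\,dy$. For a function $f$ of $u_i$, put
$$\Lambda_if=\frac1I\int_{\mathbb R}K(y)\,f\big(b_i(1+\mathrm iy)\big)\,dy. \tag{2}$$

We decide on the elements $1,\dots,n$ in order. Let $\tau$ be the list of the decisions already taken. Let $p_\tau(u)$ be the sum of $p_S(u^\sigma)$ over the sets $S$ that agree with $\tau$. Write $\tau1$ and $\tau0$ for the lists in which the next element is included or excluded.

If $p_{\tau0}$ or $p_{\tau1}$ is identically zero, the next decision is forced. Otherwise set $g=p_\tau$ and $q=p_{\tau1}/p_\tau$, and use the following Markov chain on $H^n$.

**Update of coordinate $i$.** With the other coordinates fixed, let
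$$\beta_r=\frac{\Lambda_i\big(g\cdot(1-b_i/u_i)^r\big)}{\Lambda_ig},\qquad h(\phi)=\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{r\ge1}\beta_re^{-\mathrm ir\phi}\Big). \tag{3}$$
We shall see that $h$ is a probability density on $(0,2\pi)$. Given a uniform variable $U$, let $\phi$ be the $U$-quantile of $h$, and replace $u_i$ by $b_i/(1-e^{\mathrm i\phi})$.

**Decision.** Take fresh independent uniform variables $U_0$ and $U_{li}$, for $l\ge1$ and $i\le n$. Let $\Phi_l$ be the map that updates the coordinates $1,\dots,n$ in turn, using $U_{l1},\dots,U_{ln}$. Put
$$R_l=2-\min_i\log\min(U_{li},1-U_{li}),\qquad W_0=b,\qquad W_l=\Phi_1\circ\dots\circ\Phi_l(b).$$
Stop at the first $l\ge0$ for which
$$|U_0-\operatorname{Re}q(W_l)|>2^{-l}R_{l+1}. \tag{4}$$
Include the next element if and only if $U_0<\operatorname{Re}q(W_l)$.

Gibbs sampling of a complex measure through positive representations of its conditional laws was proposed by Salcedo [19]. The backward composition comes from [15, 6], and the stopping test follows the series method of [5]. What we prove is that a zero-free sector makes this chain well defined and contracting in every dimension.

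### 3.2. Special families

For a homogeneous polynomial, the right half-plane can be rotated into the upper one. The absence of zeros there is the definition of a strongly Rayleigh measure [3]. Theorem 3.1 therefore gives the following.

**Corollary 3.4.** *A model supported on sets of one size is strongly Rayleigh if and only if it is $4$-compatible.*

**Corollary 3.5 (Coins).** *Suppose that $Z$ has the half-plane property and that each $w_i\in(0,1]$ is accessible only through a coin with bias $w_i$. An exact sample can be generated after tossing each coin until its fourth head. The expected number of tosses is $4\sum_i1/w_i$.*

Indeed, if $N$ is the waiting time for a head, a sum of $N$ independent unit exponentials is exponential with rate $w_i$.

The table combines our theorems with known facts about zeros.

| Model | Zeros | Consequence |
|---|---|---|
| Rejective samples; spanning trees | half-plane property [4] | four keys; noise $1/4$ |
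| Unmatched vertices of a random matching | half-plane property [11] | four keys; noise $1/4$ |
| The same, for matchings of a given size | $\alpha\ge1/2$ [2] | noise $1/600$ |
| $a_S=\det L_{S,S}$ on sets of a given size, $L$ real, $L+L^{\mathsf T}\succeq0$ | $\alpha\ge1/2$ [2] | noise $1/600$ |
| Bases of the Fano matroid | $\alpha<1$ [4] | not $k$-compatible for any $k$ |

## 4. Conclusions

Generation from max-compatible keys extends from one element to random subsets exactly when the partition function has the half-plane property. For the other models, the admissible Gumbel noise is governed by the zero-free aperture.

We do not know whether three keys always suffice in Theorem 3.1, or whether the four-key rule can be run in polynomial time. It would also be useful to know how much can be gained with noise laws that are not max-compatible.

## Appendix A. Basic results from probability and complex analysis

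We use the Bernstein–Hausdorff–Widder–Choquet theorem [20, Theorem 2.2]. A function on $(0,\infty)^n$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)^n$. The measure is unique, and the function extends holomorphically to $H^n$. Products of completely monotone functions are completely monotone.

**Lemma A.1.** *A model is $k$-compatible if and only if all the functions $p_S(w)\prod_iw_i^{-k}$ are completely monotone. The rule can then be chosen to depend only on the sums $Y_{i1}+\dots+Y_{ik}$.*

*Proof.* If an exact rule returns $S$ with probability $Q_S(y)$, then
$$p_S(w)\prod_iw_i^{-k}=\int Q_S(y)\,e^{-\sum_iw_i\sum_ly_{il}}\,dy,$$
which is completely monotone.

Conversely, let $\rho_S$ be the positive measure with transform $p_S\prod_iw_i^{-k}$. Since $\sum_Sp_S=1$, uniqueness shows that $\rho=\sum_S\rho_S$ has density $\prod_it_i^{k-1}/\Gamma(k)$. Choose versions of $Q_S=d\rho_S/d\rho$ that form a probability vector everywhere. The vector of the sums has law $\prod_iw_i^k\,e^{-\langle w,t\rangle}\rho(dt)$, so the expectation of $Q_S$ is $p_S(w)$. ∎

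**Lemma A.2.** *Let $k\ge1$ be any integer, $c>0$ and $\sigma=kc$. The variables $T_i$ in (1) are independent and gamma distributed, with shape $k$ and rates $u_i=w_i^{1/\sigma}$.*

*Proof.* We have $e^{-X_i/\sigma}=E_i^{1/k}/u_i$, where $E_i=e^{-G_i}$ is a unit exponential. For imaginary $s$, the multiplication formula of Gauss gives
$$\mathbb E(u_iT_i)^s=k^s\prod_{j=0}^{k-1}\frac{\Gamma(1+(j+s)/k)}{\Gamma(1+j/k)}=\frac{\Gamma(k+s)}{\Gamma(k)}.$$
This identifies the law of $\log(u_iT_i)$. ∎

Let $\mathbb D$ be the open unit disc. A holomorphic function $f(z)=z+\cdots$ is *starlike of order $1/2$* if $f(z)/z\ne0$ and $\operatorname{Re}(zf'/f)>1/2$ on $\mathbb D$. The symbol $*$ denotes the coefficientwise product of power series.

**Theorem A.3 (Ruscheweyh and Sheil-Small [18]; see also [16, Chapter 2]).** *If $f_1$ and $f_2$ are starlike of order $1/2$, then so is $f_1*f_2$. If in addition $F$ is holomorphic with $\operatorname{Re}F>0$ on $\mathbb D$, then*
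$$\operatorname{Re}\frac{f_1*(f_2F)}{f_1*f_2}>0\quad\text{on }\mathbb D.$$

The next lemma belongs to the theory of Cesàro means developed in [17]. We include a direct proof.

**Lemma A.4.** *For $m\ge0$, let $C(z)=\sum_{j=0}^m\binom{m-j+2}{2}z^j$. Then $zC(z)/C(0)$ is starlike of order $1/2$.*

*Proof.* Put $N=m+2$ and
$$A=(1-z)C=\binom N2-\sum_{j=1}^{N-1}(N-j)z^j.$$
On the closed disc, $\operatorname{Re}A>0$ except at $z=1$, and $C(1)>0$. So $C$ has no zero there.

The coefficients $\kappa_j=\binom{N-j}2$ satisfy $(m-j)\kappa_j=(N-j)\kappa_{j+1}$. Multiplying by $z^{j+1}$ and summing over $0\le j\le m$ gives
$$z(1-z)C'=(N+1-mz)C-(N+1)\binom N2.$$
Let $z=e^{2\mathrm i\phi}\ne1$, so that $\operatorname{Re}\frac1{1-z}=\frac12$. With $V=N^2/2-A$ we obtain
$$\frac12+\operatorname{Re}\frac{zC'}C=\frac N{|A|^2}\Big(|A|^2-\frac{N^2-1}2\operatorname{Re}A\Big)=\frac N{|A|^2}\Big(|V|^2-\frac{N^2+1}2\operatorname{Re}V+\frac{N^2}4\Big).$$
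Summation of $V=N/2+\sum_{j=1}^{N-1}(N-j)z^j$ gives
$$2V\sin^2\phi=\sin^2N\phi+\mathrm i\,(N\sin\phi\cos\phi-\sin N\phi\cos N\phi).$$
On substitution, the last bracket of the previous display becomes
$$\frac{(\sin N\phi\cos\phi-N\sin\phi\cos N\phi)^2}{4\sin^4\phi}\ge0.$$
The harmonic function $\frac12+\operatorname{Re}(zC'/C)$ is thus nonnegative on the circle and equals $\frac12$ at the origin. It is therefore positive on $\mathbb D$. ∎

The last lemma shows that the update (3) replaces a complex integral by an expectation. We drop the index $i$ and take $k=50$.

**Lemma A.5.** *Let $b>0$, and let $g$ be holomorphic and zero-free on $H$, with $|ug'(u)/g(u)|\le1$. Then $\Lambda g\ne0$ and $\sum_{r\ge1}|\beta_r|\le1/4$. In particular, $h$ is a probability density with $\frac1{4\pi}\le h\le\frac3{4\pi}$. For every bounded holomorphic $F$ on $H$,*
$$\frac{\Lambda(gF)}{\Lambda g}=\int_0^{2\pi}F\Big(\frac b{1-e^{\mathrm i\phi}}\Big)h(\phi)\,d\phi. \tag{5}$$

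*Proof.* Normalize $g(b)=1$, and let $u=b(1+\mathrm iy)$. Integration of $g'/g$ along this line gives
$$|\log g(u)|\le\log\big(|y|+\sqrt{1+y^2}\big)\le\log B,\qquad B=1+|y|+y^2.$$
Hence $|g|\le B$ and $|g-1|\le B-1$. The variable $x=1-b/u=\mathrm iy/(1+\mathrm iy)$ satisfies
$$\sum_{r\ge1}|x|^r=|y|\big(\sqrt{1+y^2}+|y|\big)\le|y|+2y^2.$$

Fourier inversion for the gamma density and Stirling's inequality give
$$I=\frac{2\pi k^ke^{-k}}{k!}\ge\sqrt{2\pi/50}\;e^{-1/600}>0.35.$$
The moments $M_j=\int|y|^j|K|\,dy=\int|y|^j(1+y^2)^{-25}dy$ are beta integrals. They satisfy
$$M_1=\tfrac1{24},\qquad M_3=\tfrac1{552},\qquad M_2\le\sqrt{M_1M_3}<\tfrac1{115},\qquad M_4=\tfrac1{15}M_2.$$
Therefore
$$\int|K|(B-1)+4\int|K|B\,(|y|+2y^2)=5M_1+13M_2+12M_3+8M_4<0.35.$$
It follows that
$$\Big|\int Kg\Big|\ge I-\int|K|(B-1)>4\int|Kg|\sum_{r\ge1}|x|^r,$$
which proves the first assertions.

The function $F(b/(1-x))=\sum_{r\ge0}F_rx^r$ is bounded on $\mathbb D$ and continuous on $\overline{\mathbb D}\setminus\{1\}$. Its coefficients are bounded, so termwise integration shows that the left side of (5) is $F_0+\sum_{r\ge1}F_r\beta_r$. Its boundary Fourier coefficients are $F_r$ for $r\ge0$ and zero for $r<0$. Integration against the absolutely convergent series of $h$ therefore gives the same value on the right. ∎

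## Appendix B. Proof of the main results

### Proof of Theorem 3.1

The implication (b)⇒(a) is trivial.

**(a)⇒(c).** Choose $S$ with $a_S>0$. By Lemma A.1, $p_S$ extends holomorphically to $H^n$. The identity $Zp_S=a_Sw^S$ extends with it, and its right side never vanishes.

**(d)⇒(b).** We have
$$p_S(w)\prod_iw_i^{-4}=\frac{a_S}{Z(w)\prod_iw_i^3}\prod_{i\notin S}\frac1{w_i}.$$
This is a product of completely monotone functions, so Lemma A.1 applies. The resulting rule uses only a gamma variable of shape $4$ and rate $w_i$ for each $i$. By Lemma A.2 with $k=4$ and $c=1/4$, the model then tolerates noise $1/4$.

**(c)⇒(d).** Let $\mathcal S_n$ be the class of zero-free holomorphic functions $g$ on $\mathbb D^n$ such that
$$\operatorname{Re}\frac{x_i\,\partial_ig}{g}>-\frac12,\qquad i=1,\dots,n.$$
The class $\mathcal S_0$ consists of the nonzero constants. For $m\ge0$, $0<r<1$ and $x'=(x_2,\dots,x_n)$, define
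$$\tilde g(x')=\sum_{j=0}^m\binom{m-j+2}2r^j\,[z^j]\,g(z,x'),$$
where $[z^j]$ extracts a Taylor coefficient. We claim that
$$g\in\mathcal S_n\ \Longrightarrow\ \tilde g\in\mathcal S_{n-1}. \tag{6}$$

Fix $x'$. The function $f_1=zC(z)/C(0)$ is starlike of order $1/2$ by Lemma A.4. So is $f_2=zg(z,x')/g(0,x')$, by the definition of $\mathcal S_n$. Theorem A.3 gives
$$\frac{r\,\tilde g(x')}{C(0)\,g(0,x')}=(f_1*f_2)(r)\ne0.$$
For $i\ge2$, the function $F(z)=\frac12+(x_i\partial_ig/g)(z,x')$ has positive real part. The operation $g\mapsto\tilde g$ commutes with $x_i\partial_i$, so
$$\frac12+\frac{x_i\partial_i\tilde g(x')}{\tilde g(x')}=\frac{(f_1*(f_2F))(r)}{(f_1*f_2)(r)}.$$
By Theorem A.3 the right side has positive real part. This proves (6).

Now fix $w\in(0,\infty)^n$, and let
$$g(x)=1/Z\big(w_1(1-x_1),\dots,w_n(1-x_n)\big)=\sum_jg_jx^j.$$
By (c), $g$ is holomorphic on $\mathbb D^n$. As a function of $x_i$ alone it is a nonzero multiple of $1/(1+\lambda x_i)$, with $|\lambda|\le1$. Since $\operatorname{Re}\frac\zeta{1+\zeta}<\frac12$ for $|\zeta|<1$, we have $g\in\mathcal S_n$.

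Given a multi-index $m$, apply (6) in each variable, with $m_i$ in place of $m$. We find that the polynomial
$$Q(r)=\sum_{0\le j\le m}g_j\,r^{|j|}\prod_i\binom{m_i-j_i+2}2$$
has no zero in $(0,1)$. It is real and $Q(0)>0$, so $Q(1)\ge0$.

The number $Q(1)$ is the coefficient of $x^m$ in $g(x)\prod_i(1-x_i)^{-3}$. By Taylor's formula it is a positive multiple of
$$(-1)^{|m|}\,\partial^m\Big(\frac1{Z\prod_iw_i^3}\Big)(w).$$
As $w$ and $m$ were arbitrary, (d) follows. ∎

### Proof of Proposition 3.2

In the variables $x,y,\xi_1,\eta_1,\dots,\xi_N,\eta_N$, let
$$Z=y\prod_{j=1}^N(1+\xi_j\eta_j)\cdot\Big(x+\frac1y+\sum_{j=1}^N\frac1{\xi_j+1/\eta_j}\Big).$$
This is a multi-affine polynomial with nonnegative coefficients, and the full set has coefficient $1$. No factor vanishes when all the variables lie in $H$, so $Z$ has the half-plane property.

If the model were $2$-compatible, Lemma A.1 for the full set would show that the following function is completely monotone:
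$$\frac1{Z\,xy\prod_j\xi_j\eta_j}=\int_0^\infty\frac{e^{-vx}}x\,\frac{e^{-v/y}}{y^2}\prod_{j=1}^N\frac{e^{-v\eta_j/(1+\xi_j\eta_j)}}{\xi_j\eta_j(1+\xi_j\eta_j)}\,dv. \tag{7}$$

We invert the Laplace transform factor by factor. The first factor gives $\mathbf 1_{\{t_0>v\}}$. Expansion at infinity shows that the second gives $\sqrt{t_1/v}\,J_1(2\sqrt{vt_1})$, where $J_\nu$ is the Bessel function. Each of the other factors gives
$$\Psi_v(s,s')=\sum_{l,m\ge0}\frac{(-v)^l(-1)^m}{l!}\binom{l+m}m\frac{s^{\,l+m+1}\,s'^{\,m+1}}{(l+m+1)!\,(m+1)!}.$$
The sum of the absolute values of these terms is at most $ss'e^{v+2s+s'}$, and the Bessel factor is bounded by $t_1$. So Fubini's theorem applies when all the variables are large, and there (7) is the Laplace transform of the continuous function
$$f=\int_0^{t_0}\sqrt{t_1/v}\,J_1(2\sqrt{vt_1})\prod_{j=1}^N\Psi_v(s_j,s_j')\,dv.$$
By uniqueness of Laplace transforms, complete monotonicity would force $f\ge0$ everywhere.

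The terms with $l=0$ and $l=1$ give
$$\Psi_0(s,s)=1-J_0(2s)>0,\qquad\partial_v\Psi_v(s,s)\big|_{v=0}=-sJ_2(2s).$$
Choose $s>0$ with $J_2(2s)<0$, and take all $s_j=s_j'=s$. Choose $t_0>0$ so small that $v\mapsto\Psi_v(s,s)$ is positive and strictly increasing on $[0,t_0]$. Finally, choose $t_1$ with $J_1(2\sqrt{t_0t_1})<0$.

As $N\to\infty$, the probability measure proportional to $\Psi_v(s,s)^N\,dv$ on $[0,t_0]$ concentrates at $t_0$. Hence $f<0$ at the chosen point for large $N$, a contradiction. ∎

### Proof of Theorem 3.3

**Part (i).** The variable $e^{-X_i/c}$ is exponential with rate $u_i=w_i^{1/c}$. As in Lemma A.1, an exact rule makes $p_S(u^c)/\prod_iu_i$ a Laplace transform. So $p_S(u^c)$ extends holomorphically to $H^n$, and as in (a)⇒(c) we get $Z(u^c)\ne0$ there. This means that $c\le\alpha(Z)$.

**Part (ii).** Let $\Omega_\rho=\{v\in\mathbb C^n:\max_i|\operatorname{Im}v_i|<\rho\}$. We identify $H^n$ with $\Omega_{\pi/2}$ through $v=\log u$, and we use the distance
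$$d(u,u')=\max_i|\log u_i-\log u_i'|.$$
Cauchy's estimate on complex lines gives the following fact.

> (C) If $\rho>\pi/2$, a holomorphic function bounded by $M$ on $\Omega_\rho$ is Lipschitz on $\Omega_{\pi/2}$ with constant $M/(\rho-\pi/2)$.

*Step 1: the functions $p_\tau$.* We have $3\sigma=150c\le\alpha(Z)/2\le1$. So $Z$ has no zero in $\Sigma^n$, where $\Sigma=\{z\ne0:|\arg z|<3\sigma\pi/2\}$. This region corresponds to $v\in\Omega_{3\pi/2}$.

If a multi-affine polynomial $A+Bw_i$ is zero-free on $\Sigma^n$, then each of $A$ and $Bw_i$ is zero-free there or identically zero. This follows from Hurwitz's theorem, on letting $w_i\to0$ and $w_i\to\infty$ along the positive axis. By induction, every $p_\tau\not\equiv0$ is a ratio $N_\tau/Z$ of two multi-affine polynomials without zeros in $\Sigma^n$.

For $u_i\in H$, the distance of $w_i=u_i^\sigma$ from the complement of $\Sigma$ is at least $|w_i|\sin(\sigma\pi)\ge2\sigma|w_i|$. So an affine function without zeros in $\Sigma$ satisfies $|u_i\partial_{u_i}\log(A+Bu_i^\sigma)|\le1/2$. Applying this to $N_\tau$ and to $Z$, we get
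$$|u_i\,\partial_{u_i}\log p_\tau|\le1\qquad\text{if }u_i\in H\text{ and }|\operatorname{Im}v_j|<3\pi/2\text{ for }j\ne i. \tag{8}$$
In particular Lemma A.5 applies, and the updates are well defined.

*Step 2: an unbiased estimator.* Let $\Lambda=\Lambda_1\cdots\Lambda_n$. By (8), $|p_\tau(u)|$ is at most a constant times $\prod_i\max(|u_i|,|u_i|^{-1})$ on $H^n$. Thus the Laplace inversion formula applies to $p_\tau\prod_iu_i^{-k}$, with absolutely convergent integrals along arbitrary vertical lines in $H$.

On choosing the lines $\operatorname{Re}u_i=b_i=k/T_i$, we see that the inverse transform at $T$ equals $\Lambda p_\tau\cdot\prod_iT_i^{k-1}/\Gamma(k)$. By Lemma A.2, when the true weights are $w=u^\sigma$,
$$\mathbb E\,\Lambda p_\tau=p_\tau(u). \tag{9}$$
The number $\Lambda p_\tau$ is real, by the symmetry $y\mapsto-y$.

It remains to prove that, given $T$, the algorithm takes the decisions $\tau$ with probability $\Lambda p_\tau$. From now on we fix $T$ and a list $\tau$ whose next decision is not forced.

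*Step 3: the conditional probability $q$.* Let $\psi=\log(p_{\tau1}/p_{\tau0})$ be the holomorphic branch on $\Omega_{3\pi/2}$ that is real on $\mathbb R^n$. If $j$ is the next element, then $e^\psi$ is $w_j$ times a function of the other variables. So $e^\psi$ is never a negative real number, since rescaling $w_j$ would then produce a zero of $p_\tau=p_{\tau0}+p_{\tau1}$. By connectedness, $|\operatorname{Im}\psi|<\pi$.

Take real vectors $x,y$ with $\|y\|_\infty=1$. The function $\lambda\mapsto\operatorname{Im}\psi(x+\lambda y)$ is harmonic on the strip $|\operatorname{Im}\lambda|<3\pi/2$, is bounded by $\pi$, and vanishes on the real axis. By the maximum principle for bounded harmonic functions on a strip, its modulus is at most $\frac23|\operatorname{Im}\lambda|$.

Hence $|\operatorname{Im}\psi|\le\pi/2$ on $\Omega_{3\pi/4}$, and there $q=1/(1+e^{-\psi})$ satisfies $|q-\frac12|\le\frac12$. By (C),
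$$0\le\operatorname{Re}q\le1,\qquad|q(u)-q(u')|\le d(u,u')\qquad\text{on }H^n. \tag{10}$$

*Step 4: contraction.* Update the coordinate $i$ of two states $u,u'$ with the same $U$, and put $\Delta=d(u,u')$. For fixed $\phi$, the sum $\sum_r\beta_re^{-\mathrm ir\phi}$ is a holomorphic function of the other coordinates on $\Omega_{3\pi/2}$, bounded by $1/4$. This follows from (8) and the uniform bounds in Lemma A.5. By (C), the two densities $h_0,h_1$ satisfy
$$|h_1-h_0|\le\frac{\Delta}{4\pi^2}.$$

Let $\phi_s$ be the $U$-quantile of $h_s=(1-s)h_0+sh_1$, and write $\hat\phi=\min(\phi,2\pi-\phi)$. Differentiation of $\int_0^{\phi_s}h_s=U$ gives
$$h_s(\phi_s)\frac{d\phi_s}{ds}=-\int_0^{\phi_s}(h_1-h_0)=\int_{\phi_s}^{2\pi}(h_1-h_0).$$
Since $h_s\ge1/(4\pi)$, we get $|d\phi_s/ds|\le\Delta\hat\phi_s/\pi$. Moreover
$$\Big|\frac d{d\phi}\log\frac{b_i}{1-e^{\mathrm i\phi}}\Big|=\frac1{|1-e^{\mathrm i\phi}|}\le\frac\pi{2\hat\phi}.$$
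So the two new values of $\log u_i$ differ by at most $\Delta/2$. An update therefore never increases $d$, and after all the coordinates have been updated,
$$d\big(\Phi_l(u),\Phi_l(u')\big)\le\tfrac12\,d(u,u'). \tag{11}$$

Let $\hat U=\min(U,1-U)$. From $h\le3/(4\pi)$ we get $\hat\phi\ge4\pi\hat U/3$, and hence $\hat U\le|1-e^{\mathrm i\phi}|\le1/\hat U$. Also $|\arg(1-e^{\mathrm i\phi})|<2$. Thus $d(\Phi_l(u),b)\le R_l$ for every $u$, and (11) yields
$$d(W_{l'},W_l)\le2^{-l}R_{l+1}\qquad\text{for }l'>l. \tag{12}$$

The variable $R_l-2-\log2$ is the maximum of $n$ independent unit exponentials, so $\mathbb ER_l\le4+\log n$. The right side of (12) therefore tends to zero almost surely, and $W_l$ converges to a random point $W$. Its coordinates lie on the lines $\operatorname{Re}u_i=b_i/2$, so $W\in H^n$. By (11), $\Phi_1\circ\dots\circ\Phi_l(u)\to W$ for every starting point $u\in H^n$.

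*Step 5: exactness.* For a bounded holomorphic $F$ on $H^n$, put $P_iF=\Lambda_i(gF)/\Lambda_ig$. By (5), $P_iF(u)$ is the expectation of $F$ after an update of the coordinate $i$ of $u$. Hence $P_iF$ is again bounded and holomorphic. It does not depend on $u_i$, so Fubini's theorem gives $\Lambda(g\,P_iF)=\Lambda(gF)$.

With $P=P_1\cdots P_n$, we obtain
$$\Lambda(gq)=\Lambda(g\,P^lq),\qquad P^lq(u)=\mathbb E\,q\big(\Phi_1\circ\dots\circ\Phi_l(u)\big)\longrightarrow\mathbb E\,q(W).$$
By dominated convergence, $\Lambda p_{\tau1}=\Lambda p_\tau\cdot\mathbb E\,q(W)$. Taking real parts gives
$$\Lambda p_{\tau1}=\Lambda p_\tau\cdot\mathbb E\operatorname{Re}q(W),\qquad\Lambda p_{\tau0}=\Lambda p_\tau\cdot\big(1-\mathbb E\operatorname{Re}q(W)\big). \tag{13}$$

Since $U_0$ is independent of the other variables, the test (4) fails at level $l$ with probability at most $2^{1-l}(4+\log n)$. So the algorithm stops almost surely. By (10) and (12), it includes the element exactly when $U_0<\operatorname{Re}q(W)$. This event has probability $\mathbb E\operatorname{Re}q(W)$.

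We have $\Lambda1=1$, and a forced decision does not change $p_\tau$. Induction with (13) therefore shows that, given $T$, each list $\tau$ has probability $\Lambda p_\tau$. By (9), the output has law $(p_S(w))_S$.

*Step 6: cost.* The computation of $W_l$ takes $ln$ updates, and it is needed only if the test fails at level $l-1$. One decision thus takes in expectation at most
$$n\sum_{l\ge1}l\,2^{2-l}(4+\log n)=8n(4+\log n)$$
updates, and there are $n$ decisions.

In an update, $g$ has the form $(A'+B'u_i^\sigma)/(A+Bu_i^\sigma)$. The density (3) is therefore determined by $b_i$, two values of $Z$ and two values of $N_\tau$.

To evaluate $N_\tau$, set the excluded variables to zero, multiply the $r$ included variables by $s$, and take the coefficient of $s^r$ in $Z$. By interpolation, this requires at most $n+1$ evaluations of $Z$. The values of $q$ are obtained in the same way, and forced decisions are detected by evaluating at $w=(1,\dots,1)$. The stated bounds follow. ∎
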